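# When the Correlation of Correlations Can Be Ignored: Asymptotically Exact Local False Discovery Rates in Sparse Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that let the edges of a correlation network borrow strength from each other usually treat the sample correlations as independent normal scores. We prove that for weak edges in a sparse Gaussian network this is asymptotically harmless under every prior on the topology, even when the dimension $p$ far exceeds the sample size $n$. A slightly tempered posterior built on the independence assumption gives asymptotically exact local false discovery rates. Thresholding it attains the Bayes optimal balance of false positives and false negatives, up to a vanishing fraction of the number of weak edges. We assume that the weak correlations have a common order between $n^{-1/2}$ and $(\log p/n)^{1/2}$, that their maximum degree satisfies $\Delta^2\log^3p=o(n)$, and that $n$ is not at a jump of the Bayes risk. A well conditioned set of strong edges with well separated values is allowed if the dependence it induces is kept in the likelihood. That dependence cannot in general be dropped. The proof rests on a dimension-free comparison: for any prior on covariance matrices within a small operator norm distance $\delta$ of the identity, $n$ samples carry the same information as a matrix of independent normal scores, up to a factor $e^{\pm C\delta}$. No fast algorithm is claimed.

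*Keywords*: correlation matrix, empirical Bayes, local false discovery rate, mutual information, network topology, thresholding.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ be independent $N(0,R)$ vectors, where $R$ is a $p\times p$ correlation matrix, and let $S=n^{-1}\sum_kX_kX_k^\top$. A pair $e=\{i,j\}$ is an edge if $R_e\ne0$. We want to decide which pairs are edges.

Thresholding (Bickel and Levina, 2008; Cai and Zhou, 2012) and multiple testing (Cai and Liu, 2016) judge each pair by its own sample correlation. Chen et al. (2016) observed that biomedical networks often consist of communities $G^1$ and an unorganized remainder $G^0$. Their NICE procedure estimates the communities and then thresholds local false discovery rates (Efron, 2004), with different prior odds inside and outside them. One of its stated aims is to share information among edges without estimating the "correlation of correlations". Its consistency theory concerns signals strong enough for entrywise thresholding, so it does not show what this shortcut costs. Rebafka et al. (2019) prove error control and optimal power in a noisy stochastic block model. Their scores are conditionally independent by assumption.

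For sample correlations that assumption is far from true. When $p>n$ the matrix $S$ is singular. Even for $R=I$, it is close in total variation to a matrix of independent normal entries only when $n\gg p^3$ (Jiang and Li, 2015; Bubeck et al., 2016). Brennan et al. (2021) weaken this requirement when only a fixed set of entries is examined, but a posterior over networks examines all of them. Bresler and Harbuzova (2025) give reductions from the sparse spiked covariance model to its independent-entry analogue, for $n$ at least of order $p$. For general priors, the bounds of Haussler and Opper (1997) compare the information in the two models up to constant factors. Such a factor can separate near-perfect recovery from failure.

We make three contributions.

i) For every prior concentrated near the identity in operator norm, we compare the information and the Bayes risk of the two models with leading constant one (Theorems 1 and 2). There is no condition on $p$, on sparsity or on rank.

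ii) Under the sparsity and signal conditions of Section 3.1, and away from jumps of the Bayes risk, we show that a normal working likelihood gives asymptotically exact local false discovery rates and optimal edge selection (Theorem 3). Only the strong edges need to enter its covariance.

iii) Under the same conditions, we obtain one rule that is optimal in the $G^1\cup G^0$ model without knowing the community sizes or edge probabilities, when the edge weights lie in a known finite set and there are at least of order $p$ edges (Section 4.1).

Several tools are borrowed. We use the relation between information and mean squared error of Guo et al. (2005), and interpolation in the style of Guerra and Toninelli (2002) and Nourdin et al. (2014). Tempering is used as in Zhang (2006), and vanishing side information as in Montanari (2008). Universality of the information was known for low-rank signals observed through conditionally independent entries (Krzakala et al., 2016).

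Section 2 defines the procedure and Section 3 states the theory. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Methods

For symmetric matrices put $\langle U,V\rangle=\frac12\operatorname{tr}(UV)$ and $|U|^2=\langle U,U\rangle$. Thus $|U|^2=\sum_eU_e^2$ when the diagonal is zero. Let $E_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. We write $\|U\|$ for the operator norm, $\|U\|_{\max}$ for the largest absolute entry, and $\|U\|_1$ for the largest absolute row or column sum. The mean of $f$ under a probability $Q$ is $Q[f]$.

### 2.1 Strong edges, weak edges and a normal surrogate

Let $R$ have prior $\pi$, and write $R=B+A$. The positive definite matrix $B$ holds the diagonal and the strong edges, and $A$ holds the weak edges. If there are no strong edges, $B=I$. Put $|U|_B=|B^{-1/2}UB^{-1/2}|$.

Let $Z$ be a standard normal symmetric matrix for $\langle\cdot,\cdot\rangle$, independent of $(R,X)$. The *surrogate experiment* observes $B$ and
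$$Y_t=R+t^{-1/2}B^{1/2}ZB^{1/2}.$$
For $t=0$ it observes only $B$. When $B=I$, the off-diagonal entries of $Y_n$ are independent $N(R_e,1/n)$ scores given $R$. Define
$$J(t)=I(R;Y_t\mid B),\qquad m(t)=\mathrm E\,|R-\mathrm E(R\mid B,Y_t)|_B^2 .$$
The function $m$ is nonincreasing, and Guo et al. (2005) show that
$$J(t)=\tfrac12\int_0^tm(x)\,dx. \tag{1}$$
Hence $J$ is concave and $t\,m(t)\le2J(t)$. The formula also holds conditionally on other data.

### 2.2 Thresholding with a working posterior

Choose a working prior $\nu(\cdot\mid B)$, which need not equal $\pi(\cdot\mid B)$. For a small $\varepsilon>0$ put $\beta=1-2\varepsilon^2$. The *working posterior* is
$$Q(dR')\ \propto\ \exp\Big\{-\frac{\beta n}{2}|S-R'|_B^2\Big\}\,\nu(dR'\mid B). \tag{2}$$
For $B=I$ the exponent is $-\frac{\beta n}2\sum_e(S_e-R'_e)^2$, up to a constant. This treats the edges as independent and inflates their variance slightly.

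The exact and the working local false discovery rates are
$$\mathrm{fdr}_e=\mathrm P(R_e=0\mid X),\qquad \widetilde{\mathrm{fdr}}_e=Q(R'_e=0).$$
Given $T>0$, we select
$$\widehat E=\{e:\ \widetilde{\mathrm{fdr}}_e\le1/(1+T)\}.$$
This is the odds rule of NICE, except that we average over topologies instead of plugging in an estimated one.

In Theorems 1 and 2, $B$ is given. In Theorem 3 it is unknown, and we use in (2) the matrix $\widehat B$ obtained by rounding the off-diagonal entries of $S$ to the possible strong values, including zero. If $\widehat B$ is not a possible value of $B$, the output is arbitrary.

## 3 Theoretical Results

Write $J=J(n)$, $W=\sqrt n(S-R)$ and
$$K=\mathrm E\,\mathrm{KL}\{\pi(\cdot\mid B)\,\|\,\nu(\cdot\mid B)\}.$$
The constants $c,C$ are absolute in Theorems 1 and 2. Elsewhere they may depend on fixed parameters such as $c_0$, $M$ and $T$.

### 3.1 Conditions

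**Condition 3.1.** Under both priors, $\|B^{-1/2}AB^{-1/2}\|\le\delta$, where $\delta$ is at most a sufficiently small absolute constant.

Theorems 1 and 2 need only this condition, and they hold for general covariance matrices. The remaining conditions concern sequences with $n\to\infty$ and $p\ge2$.

**Condition 3.2.** There are constants $c_0,M>0$ such that the following hold under both priors.

1. $B$ is a correlation matrix with $\|B\|_1,\|B^{-1}\|_1\le M$. Its entries lie in a known set containing $0$ and $1$, whose minimum spacing divided by $(\log p/n)^{1/2}$ tends to infinity.
2. $A$ vanishes on the support of $B$ and has at most $\Delta$ nonzero entries in each row. These satisfy $c_0\rho\le|A_e|\le\rho$, where $c_0\le n\rho^2\le M\log p$.
3. $\Delta^2\log^3p=o(n)$.

The expected number $s$ of weak edges under $\pi$ is at least one.

This implies Condition 3.1 for large $n$, with $\delta=M\Delta\rho$. Apart from the degree bound, nothing is assumed about the topology of the weak edges or about dependence among them.

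**Condition 3.3.** $\varepsilon\to0$, $\Delta\rho/\varepsilon^4\to0$ and $K=o(\varepsilon^2sn\rho^2)$.

Such an $\varepsilon$ exists whenever $K=o(sn\rho^2)$, and in particular when $\nu=\pi$.

**Condition 3.4.** The surrogate risk has no jump at $n$:
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac{m((1-\eta)n)-m((1+\eta)n)}{s\rho^2}=0.$$

This condition is generic. The functions $x\mapsto m(xn)/(s\rho^2)$ are bounded and monotone. By Helly's theorem, every subsequence has a further subsequence along which the condition holds at sample size $\lfloor xn\rfloor$ for all but countably many $x>0$.

### 3.2 Tail and Change of Measure Bounds

The following two bounds are standard.

**Lemma 3.1.** If $U$ is symmetric and $\|R\|\|U\|<\sqrt n$, then
$$\log\mathrm E\big(e^{\langle U,W\rangle}\mid R\big)\le\frac{\|R\|^2|U|^2}{2(1-\|R\|\|U\|/\sqrt n)}.$$
In particular, under Condition 3.2,
$$\mathrm P(\|S-R\|_{\max}>x)\le2p^2e^{-cn\min(x,x^2)}.\tag{3}$$

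**Lemma 3.2.** Given $R$, let $P$ be a data-dependent probability and $\nu_0$ a fixed probability on the same space. If $\mathrm E(e^{f(\mathrm{data},\omega)}\mid R)\le1$ for every $\omega$, then $\mathrm E\,P[f]\le\mathrm E\,\mathrm{KL}(P\|\nu_0)$.

### 3.3 Information and Estimation Risk

**Theorem 1 (Information).** Under Condition 3.1, for all $p$, all $n\ge1$ and all $t\ge0$,
$$e^{-C\delta}J(n+t)\le I(R;X,Y_t\mid B)\le e^{C\delta}J(n+t).$$

The case $n=1$, $t=0$ is included. A single vector in $\mathbb R^p$ is then about as informative as a full matrix of independent scores.

**Theorem 2 (Estimation).** Assume Condition 3.1, $0<\varepsilon\le1/10$ and $\delta\le c\varepsilon^2$. Let $\bar R=\mathrm E(R\mid B,X)$ and $\widetilde R=Q[R']$. Then
$$\mathrm E|\bar R-R|_B^2\ \ge\ m((1+\varepsilon)n)-\frac{C\delta J}{\varepsilon n},\tag{4}$$
$$\mathrm E|\bar R-R|_B^2\le\mathrm E|\widetilde R-R|_B^2\le m((1-3\varepsilon)n)+\frac Cn\Big\{\varepsilon J+\frac K\varepsilon+\frac{\delta(J+K)}{\varepsilon^3}\Big\}.\tag{5}$$
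Moreover,
$$n\,\mathrm E\,Q[|R'-R|_B^2]+\mathrm E\,\mathrm{KL}\{Q\|\nu(\cdot\mid B)\}\le C\Big\{J+\frac K{\varepsilon^2}+\frac{\delta(J+K)}{\varepsilon^4}\Big\}.\tag{6}$$

### 3.4 Local False Discovery Rates and Optimal Selection

Theorem 2 concerns posterior means. These do not directly give edge probabilities, because weak correlations can have different signs and sizes. The next lemma closes this gap.

**Lemma 3.3.** Assume Conditions 3.2 and 3.3. Let $\Gamma$ be extra data, independent of $(X,Z)$ given $R$, with $I(R;\Gamma\mid B)\le s$. Let $(P,P')$ be one of the following pairs:

- the posterior given $(B,X)$, and $Q$;
- the posteriors given $(B,X)$ and given $(B,X,\Gamma)$;
- the posteriors given $(B,Y_n)$ and given $(B,Y_n,\Gamma)$.

If $\mathrm E\sum_e(P[A_e]-P'[A_e])^2=o(s\rho^2)$, then
$$\mathrm E\sum_e\{P(A_e\ne0)-P'(A_e\ne0)\}^2=o(s).$$

Fix $T>0$. The risk of a selection rule is $L=\mathrm E(T\cdot\mathrm{FP}+\mathrm{FN})$, where FP and FN count false positives and false negatives. Let $L_n^*$ be the smallest risk among all rules based on $X$. Let $L_t^G$ be the smallest risk in the surrogate experiment.

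**Theorem 3 (Edge selection).** Under Conditions 3.2–3.4:

(a) $\mathrm E\sum_e(\widetilde{\mathrm{fdr}}_e-\mathrm{fdr}_e)^2=o(s)$.

(b) $L(\widehat E)=L_n^*+o(s)$, and $\mathrm E\,\mathrm{FP}(\widehat E)=\mathrm E\sum_{e\in\widehat E}\widetilde{\mathrm{fdr}}_e+o(s)$.

(c) $L_n^*=L_n^G+o(s)$.

Under Condition 3.2 alone, for every fixed $\eta\in(0,1)$,
$$L^G_{(1+\eta)n}-o(s)\le L_n^*\le L^G_{(1-\eta)n}+o(s).\tag{7}$$

The sum in (a) runs over all $p(p-1)/2$ pairs, although $s$ may be far smaller. By (b), no rule can lower one expected error count by order $s$ without raising the other. This includes rules that know $\pi$ and use the exact likelihood.

## 4 Examples

### 4.1 The $G^1\cup G^0$ model with unknown parameters

Take $B=I$ and a fixed finite set $\mathcal W\subset\{w:c_0\le|w|\le1\}$. A *configuration* is a partition of the nodes into communities, singletons allowed, together with a matrix $A$ having entries in $\{0\}\cup\rho\mathcal W$ and degrees at most $\Delta$. Its *type* records the community sizes and the number of pairs taking each value inside and outside communities.

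Let $\nu$ choose a type uniformly and then a configuration of that type uniformly. There are $e^{O(\sqrt p)}$ integer partitions of $p$, hence $e^{O(\sqrt p)}$ types. Therefore $K=O(\sqrt p)$ for every prior that is uniform within each type. Such priors include the $G^1\cup G^0$ mixture with arbitrary community sizes and arbitrary laws on $\{0\}\cup\rho\mathcal W$ inside and outside communities, conditioned on the degree bound.

Suppose that Condition 3.2 holds, $p\to\infty$ and $s\ge cp$. Then $\varepsilon=\max(\Delta\rho,1/p)^{1/5}$ satisfies Condition 3.3. One rule, depending only on $(\rho,\mathcal W,\Delta,T)$, thus satisfies Theorem 3 for all these priors whenever Condition 3.4 holds.

There is also a frequentist consequence. Let the graph of a fixed $R$ be a disjoint union of cliques with correlation $\rho$, and let $\pi$ be uniform on its relabelings. The risk at $R$ of any permutation equivariant rule equals its Bayes risk under $\pi$. Under the same conditions, our rule therefore matches, up to $o(s)$, the best equivariant rule that is told $R$ up to relabeling.

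### 4.2 The gain over universal thresholding

Fix $k\ge3$. Let $\pi$ be uniform on partitions into cliques of size $k$ with correlation $\rho$. Suppose that $p\to\infty$, $\log^3p=o(n)$ and $n\rho^2=a\log p$ with $4/k<a<2$. We show that the rule of Section 4.1, with $\mathcal W=\{1\}$ and $\Delta=k-1$, makes $o(s)$ errors.

Cutting a clique into $i+1$ pieces removes at least $ik/2$ edges. By first cutting the true cliques and then regrouping the pieces, we see that at most $C^pp^{2j/k}$ partitions miss exactly $j$ true edges.

Fix $x>0$ and let $j\ge xs$. In the surrogate, $\sum|Z_e|$ over the true edges is $O_P(s)$. A partition missing $j$ edges can therefore beat the truth only if the sum of $Z_e$ over its $j$ false edges exceeds $(1-o(1))j\sqrt n\rho$. This has probability at most $p^{-(1-o(1))aj/2}$.

A union bound shows that maximum likelihood makes $o(s)$ errors, and the same holds at sample sizes slightly below $n$. Thus Condition 3.4 holds and $L_n^G=o(s)$. Theorem 3 gives the claim.

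By contrast, a fixed entrywise threshold with $O(s)$ expected false positives has level $O(1/p)$. The divergence of a correlated pair from an independent pair is $(a/2+o(1))\log p$. By data processing, the power is at most $a/2+o(1)<1$.

### 4.3 Limits of the approximation

*Strong edges cannot be ignored.* Let $B$ consist of $2\times2$ blocks with fixed correlation $r\in(0,1)$. Group the blocks in couples and mark one pair joining the two blocks of each couple. Let $A=\rho E_e$ for a uniformly chosen marked pair, and take $\nu=\pi$. Suppose that $p\to\infty$, $\log^3p=o(n)$ and $n\rho^2=a\log p$ with $2(1-r^2)^2<a<2$.

The possible signals are orthogonal after whitening, and $|E_e|_B^2=(1-r^2)^{-2}$. The surrogate therefore identifies the edge with probability tending to one, also at sample sizes slightly below $n$. By Theorem 3, so does our rule. If $|\cdot|_B$ is replaced by $|\cdot|$ in (2), the rule depends only on the marked entries of $S$. Fano's inequality then bounds its success probability by $a/2+o(1)$. Hall and Jin (2010) found a similar benefit from correlation for normal means.

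*The order $\delta$ in Theorem 1 is sharp.* Take $B=I$ and place one triangle with small correlation $\rho$ on one of $p/3$ disjoint triples, chosen uniformly. Let $p\to\infty$ with $n$ and $\rho$ fixed. In both experiments the mixture tends to the null law in chi-square divergence. The informations therefore tend to $-\frac n2\log\{(1+2\rho)(1-\rho)^2\}$ and $\frac32n\rho^2$. Their ratio is $1-\delta/3+O(\delta^2)$, where $\delta=2\rho$.

*Le Cam equivalence fails.* Let $R=I\pm n^{-1/2}E_e$, with the pair and the sign uniform, and let $n\to\infty$ and $p/n\to\infty$. An action is an off-diagonal sign pattern $\sigma$ of a Gram matrix of rank at most $n$. Its gain is $\sigma_e$ times the true sign.

The signs of $S$ have expected gain tending to $\mathrm P(|N(0,1)|\le1)$. By Warren's (1968) bound there are at most $(Cp/n)^{np}$ actions. In the surrogate, the best expected gain is therefore
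$$\binom p2^{-1}\mathrm E\max_\sigma\sum_e\sigma_e\frac{\sinh Z_e}{\sqrt{\mathrm e}}\le C\sqrt{\frac np\log\frac{Cp}n}\to0,$$
by the maximal inequality for sums with independent random signs. So Theorem 3 is not a consequence of an equivalence of experiments, and it does not extend to all bounded losses.

## 5 Discussion and Conclusion

In sparse Gaussian networks satisfying our conditions, the dependence among sample correlations that matters for selection comes from the strong edges alone. When there are none, a tempered independence posterior is asymptotically calibrated and optimal, whatever the prior on the topology.

The results have limits. The data are Gaussian with known means and variances. Theorem 3 requires separated strong values and weak values of a common order. Its error terms are $o(s)$, so it does not address exact recovery or familywise error in large networks. Computing (2) may take exponential time, and we prove nothing about the spectral algorithm or the permutation test used in NICE.

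## Appendix

Given $B$, the priors have compact support, and all derivatives below have polynomial growth in the data. This justifies differentiation under the integral and integration by parts. For Theorems 1 and 2 we condition on $B$ and multiply the data by $B^{-1/2}$. We may thus take $B=I$ and average over $B$ at the end.

### A.1 Proofs of Lemmas 3.1 and 3.2

Let $\lambda_i$ be the eigenvalues of $R^{1/2}UR^{1/2}/\sqrt n$. The left side in Lemma 3.1 equals
$$\frac n2\sum_i\{-\log(1-\lambda_i)-\lambda_i\}\le\frac{n\sum_i\lambda_i^2}{4(1-\max_i|\lambda_i|)},$$
and $n\sum_i\lambda_i^2\le2\|R\|^2|U|^2$. Chernoff's bound for each entry gives (3).

For Lemma 3.2, use the variational inequality $P[f]\le\mathrm{KL}(P\|\nu_0)+\log\nu_0[e^f]$. Take expectations and apply Jensen's inequality. ∎

### A.2 Proof of Theorem 1

For $r\in[0,1]$, observe $n$ vectors $x_k\sim N(0,I+rA)$ together with $Y_\tau$, where $\tau=t+n(1-r^2)$. Let $F(r)$ be the information these data carry about $A$. Then $F(0)=J(n+t)$ and $F(1)=I(R;X,Y_t)$. It suffices to prove $|F'|\le C\delta F$ on $(0,1)$.

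Let $\Pi$ be the posterior and let $A'$ be a draw from it. Given the data, $A$ and $A'$ are independent with law $\Pi$. Also $\mathrm E\,\mathrm{KL}(\Pi\|\pi)=F$. Put
$$U=A-A',\quad v=\tfrac12\mathrm E|U|^2,\quad\Omega=(I+rA)^{-1},\quad\Omega'=(I+rA')^{-1}.$$

*The derivative.* By (1), the change in $\tau$ contributes $-nrv$ to $F'$. For the other contribution write $F=\mathrm Eg$, where $g=\log(d\Pi/d\pi)(A)$. The explicit derivative of $g$ in $r$ has mean zero, since $\Pi$ has total mass one. The density of $x_k$ satisfies $\partial_r\phi=\frac12\operatorname{tr}(A\nabla^2\phi)$, and
$$\nabla^2_{x_k}g=-\Omega+\Pi[\Omega']-\operatorname{Cov}_\Pi(\Omega'x_k).$$
Hence
$$F'=-nrv+\frac n2\mathrm E\operatorname{tr}\{A(\Omega'-\Omega)\}-\frac12\sum_k\mathrm E\operatorname{tr}\{A\operatorname{Cov}_\Pi(\Omega'x_k)\}.$$
By exchangeability and the identity $\Omega'-\Omega=r\Omega'U\Omega$, the middle term equals
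$$\tfrac{nr}4\,\mathrm E\operatorname{tr}(U\Omega'U\Omega)=nrv\{1+O(\delta)\}.$$
With $H=\Omega-\Omega'$, the last term has absolute value at most $\frac\delta4\mathrm E\sum_kx_k^\top H^2x_k$.

*The remainder.* For small $\delta$ we have $\|H^2(I+rA)\|\le1/4$. For fixed $A,A'$, it follows that
$$\log\mathrm E\exp(x_k^\top H^2x_k)\le2\operatorname{tr}\{H^2(I+rA)\}\le C|U|^2.$$
Lemma 3.2 gives $\mathrm E\sum_kx_k^\top H^2x_k\le F+Cnv$. Thus $|F'|\le C\delta(F+nv)$.

It remains to show $nv\le CF$. Let $p_A$ be the density of the data. Strong concavity of $\log\det$ near $I$ gives
$$h(A,A'):=-\log\int\sqrt{p_Ap_{A'}}\ \ge\ c(nr^2+\tau)|U|^2\ \ge\ cn|U|^2.$$
Apply Lemma 3.2 to $f=\frac12\log(p_{A'}/p_A)+h$. The logarithm has mean zero by exchangeability. So $\mathrm Eh\le F$, as required. ∎

### A.3 Proof of Theorem 2

By the conditional form of (1), and then Theorem 1,
$$\tfrac{\varepsilon n}2\mathrm E|\bar R-R|^2\ge I(R;Y_{\varepsilon n}\mid X)\ge J((1+\varepsilon)n)-J(n)-C\delta J.$$
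Together with (1), this proves (4). The first inequality in (5) is the optimality of the posterior mean.

For the rest, put $\gamma=2\varepsilon^2$ and $u=\sqrt n(R'-R)$, so that $\|u\|\le2\delta\sqrt n$. For $\theta\in[0,1]$ let $W_\theta=\sqrt\theta W+\sqrt{1-\theta}Z$ and
$$G_\theta(a,b)=\mathrm E\log\int\exp\{a\langle W_\theta,u\rangle-b|u|^2/2\}\,\nu(dR').$$
This function is convex in $(a,b)$. Let $Q_\theta$ be the probability proportional to the integrand times $\nu$. At $\theta=1$ and $a=b=\beta$ it equals $Q$. We work in the region
$$\mathcal A=\{(a,b)\in[\tfrac12,1]^2:\ b-a^2\ge\gamma/4\},$$
which contains $(\beta,\beta)$. Put $N=\mathrm EQ_\theta[|u|^2]$ and $D=\mathrm E\,\mathrm{KL}(Q_\theta\|\nu)$. Then
$$G_\theta=a\,\mathrm EQ_\theta[\langle W_\theta,u\rangle]-bN/2-D.\tag{8}$$

*Step 1: a preliminary bound.* Let $\Pi$ be the posterior under $\pi$ given $Y_n$. It satisfies $\mathrm E\,\mathrm{KL}(\Pi\|\nu)=J+K$ and $\mathrm E\Pi[|u|^2]=2nm(n)\le4J$. Jensen's inequality in $W_\theta$, followed by the variational inequality with $\Pi$, gives
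$$G_\theta\ge\mathrm E\log\nu[e^{-b|u|^2/2}]\ge-3J-K.\tag{9}$$
For $1\le\lambda\le2$, Lemmas 3.1 and 3.2 give
$$a\,\mathrm EQ_\theta[\langle W_\theta,u\rangle]\le D/\lambda+(1+C\delta)\lambda a^2N/2.\tag{10}$$
Take $\lambda=1+\gamma/16$. Since $\delta\le c\gamma$, we have $(1+C\delta)\lambda a^2\le b-\gamma/8$ on $\mathcal A$. Now (8)–(10) yield
$$N+D\le C(J+K)/\gamma.$$

*Step 2: integration by parts.* Let $\bar u=Q_\theta[u]$ and $V=\mathrm EQ_\theta[|u-\bar u|^2]$. Let $d$ be the difference of two independent draws of $u$ from $Q_\theta$. Gaussian integration by parts in $Z$ gives
$$\mathrm EQ_\theta[\langle Z,u\rangle]=a\sqrt{1-\theta}\,V.$$
For the sample we use the identity
$$\mathrm E\{(X_k^\top uX_k-\operatorname{tr}uR)\,q\}=\mathrm E\{X_k^\top uR\,\nabla_{X_k}q\}.\tag{11}$$
The density $q$ of $Q_\theta$ has gradient $a\sqrt{\theta/n}\,(u-\bar u)X_k\,q$. Summing over $k$, we get
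$$\mathrm EQ_\theta[\langle W,u\rangle]=\frac{a\sqrt\theta}4\,\mathrm EQ_\theta^{\otimes2}[\operatorname{tr}(dRdS)]=a\sqrt\theta\,(V+\zeta).$$
Here, with $H=dRd/(\delta\sqrt n)$,
$$\zeta=\tfrac14\mathrm EQ_\theta^{\otimes2}[\operatorname{tr}(dRdR)-\operatorname{tr}d^2]+\tfrac\delta2\mathrm EQ_\theta^{\otimes2}[\langle H,W\rangle].$$
The first term is $O(\delta N)$. For the second, note that $\|H\|\le5\delta\sqrt n$ and $|H|\le3|d|$. Apply Lemmas 3.1 and 3.2 to $\pm H$, with reference measure $\nu^{\otimes2}$. They give
$$\big|\mathrm EQ_\theta^{\otimes2}[\langle H,W\rangle]\big|\le2D+CN.$$
So $|\zeta|\le C\delta(J+K)/\gamma$. Since $\partial_\theta G_\theta=a^2\zeta/2$, the same bound holds for $|G_1-G_0|$ on $\mathcal A$.

*Step 3: the Gaussian endpoint.* The quantity $\langle Z,u\rangle-|u|^2/2$ is the log likelihood ratio of $R'$ to $R$ for $Y_n$. Its expected $\Pi$-mean is zero by exchangeability. The variational inequality gives $G_0(\beta,\beta)\ge-J-K$.

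The function $G_0$ is even and convex in $a$. Write $p_R$, $p_\pi$, $p_\nu$ for the conditional and marginal densities of $Y_{bn}$. On $\mathcal A$,
$$G_0(a,b)\le G_0(\sqrt b,b)=\mathrm E\log\frac{p_\nu}{p_R}\le\mathrm E\log\frac{p_\pi}{p_R}=-J(bn).$$
Combining this with Step 2, we have on $\mathcal A$
$$G_1(a,b)-G_1(\beta,\beta)\le J(n)-J(bn)+K+C\delta(J+K)/\gamma.\tag{12}$$

*Step 4: convexity.* From now on $N,D,V,\zeta$ refer to $Q$. The gradient of $G_1$ at $(\beta,\beta)$ is $(\beta(V+\zeta),-N/2)$. Also $N-V=n\,\mathrm E|\widetilde R-R|^2$.

Choose $a=\beta(1-\varepsilon)$ and $b=\beta-2\beta^2\varepsilon$. Then $b-a^2=\beta\varepsilon^2(2-\beta)\ge\gamma/4$, so this point lies in $\mathcal A$. By convexity, the left side of (12) is at least $\beta^2\varepsilon(N-V-\zeta)$. By (1),
$$J(n)-J(bn)\le(\varepsilon+\varepsilon^2)\,n\,m((1-3\varepsilon)n).$$
Divide by $\beta^2\varepsilon n$ and use $n\,m((1-3\varepsilon)n)\le CJ$. This proves (5).

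Next choose $(a,b)=(\beta,\beta-\gamma/2)\in\mathcal A$. The left side of (12) is at least $\gamma N/4$, and $J(n)-J(bn)\le3\gamma J/2$ by concavity. This bounds $N$ as in (6). Finally, (8)–(10) with $\lambda=2$ give $D\le C(J+K+N)$. ∎

### A.4 Proof of Lemma 3.3

Put $\mu=\sqrt n\rho$. For a posterior draw $R'=B+A'$, put $w_e=A'_e/\rho\in[-1,1]$. Let
$$q_e=P(w_e\ne0)+P'(w_e\ne0),\qquad\|f\|_s^2=s^{-1}\mathrm E\sum_ef_e^2.$$
The norms $|\cdot|$ and $|\cdot|_B$ agree within a factor $M$, and $J\le Cs\mu^2$.

We have $\mathrm E\sum_eq_e\le Cs$. Also, each of $P,P'$ has expected divergence at most $Cs\mu^2$ from its prior given $B$. For exact posteriors these facts follow from the tower property and Theorem 1. For $Q$ they follow from (6), since each weak edge contributes at least $c_0^2\mu^2$ to $n|A'|^2$.

We first treat the two pairs based on $X$.

*Step 1: large noise entries.* Fix $\ell\ge1$ and put $\lambda=\ell\mu$. Let $G'$ be the edge set of $A'$, and let $\sigma\in\{0,\pm1\}^{G'}$. The matrix $U=\lambda\sum_e\sigma_eE_e$ has $\|U\|\le\lambda\Delta=o(\sqrt n)$. Lemma 3.1 gives
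$$\log\mathrm E(e^{\langle U,W\rangle}\mid R)\le C_1\lambda^2\sum_e\sigma_e^2.$$
Summing over $\sigma$, we obtain
$$\mathrm E\Big[\exp\Big\{\lambda\sum_{e\in G'}(|W_e|-C_1\lambda)_+\Big\}\Bigm|R\Big]\le3^{|G'|}.$$
Lemma 3.2, applied to $P$ and to $P'$, now yields
$$\mathrm E\sum_eq_e(|W_e|-C_1\ell\mu)_+\le Cs\mu/\ell.\tag{13}$$

*Step 2: integration by parts at one edge.* By (11), $\mathrm E(W_ef)=\mathrm E(\mathcal D_ef)$, where
$$\mathcal D_e=\frac1{2\sqrt n}\sum_kX_k^\top E_eR\,\nabla_{X_k}.$$
Up to normalization and terms free of $X$, each posterior has log density $n\langle S,\Theta\rangle$. For $Q$ we have $\Theta=\beta B^{-1}A'B^{-1}$. For the exact posteriors, $\Theta=B^{-1}-R'^{-1}$.

In both cases $\|\Theta\|_1\le C\delta$. The matrix $B\Theta B$ equals $\beta A'$ in the first case and $A'-A'R'^{-1}A'$ in the second. Expand
$$R\Theta S=B\Theta B+A\Theta B+R\Theta A+R\Theta(S-R).$$
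The max norm of a product is at most the max norm of one factor times the $\|\cdot\|_1$ norms of the others. Hence, uniformly in $e$ and $R'$,
$$\mathcal D_e\big(n\langle S,\Theta\rangle\big)=\tfrac{\sqrt n}2\operatorname{tr}(E_eR\Theta S)=\mu\{w_e+O(\xi)\},$$
where $\xi=\varepsilon^2+\delta+\Delta\|S-R\|_{\max}$.

For polynomials in the marginal moments of $P$ and $P'$, define $\partial$ by the product rule and
$$\partial P[w_e^j]=P[w_e^{j+1}]-P[w_e^j]P[w_e],$$
and likewise for $P'$. This is the derivative under exponential tilting. Differentiating a posterior mean produces a posterior covariance, so
$$\mathcal D_eP[w_e^j]=\mu\{\partial P[w_e^j]+O(\xi q_e)\}\qquad(j\ge1).$$
By (3) and Condition 3.2, $\mathrm E(\Delta\|S-R\|_{\max}-x)_+=o(p^{-2})$ for each fixed $x>0$. Since $\sum_eq_e\le p^2$, it follows that $\mathrm E(\xi\sum_eq_e)=o(s)$. Thus, for any fixed polynomial $F_e$ in the moments at $e$,
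$$\mu^{-1}\mathrm E\sum_eW_eF_e=\mathrm E\sum_e\partial F_e+o(s).\tag{14}$$

For the surrogate pair, replace $W$ by $B^{1/2}ZB^{1/2}$. Step 1 is unchanged. Ordinary Gaussian integration by parts gives (14) with no error term.

*Step 3: from means to all moments.* Let $d_{k,e}$ be the difference between the $k$th cumulants of $w_e$ under $P$ and $P'$. Then $\partial d_k=d_{k+1}$ and $|d_{k,e}|\le C_kq_e$. In particular $\|d_k\|_s$ is bounded.

Apply (14) to $F=d_kd_{k+1}$, for which $\partial F=d_{k+1}^2+d_kd_{k+2}$. By (13) and the Cauchy–Schwarz inequality,
$$\|d_{k+1}\|_s^2\le C_k\,\ell\,\|d_k\|_s+C_k/\ell+o(1).$$
The hypothesis says that $\|d_1\|_s\to0$. Letting $n\to\infty$ and then $\ell\to\infty$, induction gives $\|d_k\|_s\to0$ for every $k$.

Moments are polynomials in the cumulants, which are bounded. Hence $\|P[h(w)]-P'[h(w)]\|_s\to0$ for every polynomial $h$. Given $\eta>0$, choose $h$ with $h(0)=0$ and $|h-1|\le\eta$ on $\{c_0\le|w|\le1\}$. Replacing $h$ by the indicator of $w\ne0$ changes the difference at $e$ by at most $\eta q_e$. Let $\eta\downarrow0$. ∎

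### A.5 Proof of Theorem 3

By (3), $\mathrm P(\widehat B\ne B)=o(p^{-2})$. On the event $\widehat B=B$, posterior probabilities given $X$ and given $(B,X)$ differ by at most $\mathrm P(\widehat B\ne B\mid X)$. All sums in the theorem have at most $p^2$ bounded terms, and $s\ge1$. We may therefore treat $B$ as observed.

Strong edges are then known. Put $P_e=\mathrm P(A_e\ne0\mid B,X)$ and $Q_e=Q(A'_e\ne0)$.

*Part (a).* By orthogonality, Theorem 2 and Conditions 3.3 and 3.4,
$$\mathrm E|\widetilde R-\bar R|_B^2=\mathrm E|\widetilde R-R|_B^2-\mathrm E|\bar R-R|_B^2=o(s\rho^2).$$
Lemma 3.3 gives (a).

*Part (b).* The Bayes rule selects a pair with $B_e=0$ when $P_e\ge t_0:=T/(1+T)$. If the two rules disagree at $e$, the excess conditional risk is at most $(1+T)|P_e-Q_e|$, and $P_e+Q_e\ge t_0$. The total excess risk is thus at most
$$C\,\mathrm E\sum_e|P_e-Q_e|(P_e+Q_e).$$
This is $o(s)$ by (a) and the Cauchy–Schwarz inequality. The same sum bounds the error in the formula for $\mathrm E\,\mathrm{FP}$.

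*Part (c).* Put $\alpha=(\delta\mu^2)^{1/2}$, which tends to zero by Condition 3.2. Fix $h\in(0,\frac12]$. Independently for each pair given $R$, let $\Gamma_e$ be blank with probability $1-\alpha$. Otherwise let it be a random sign with mean $h\,1\{A_e\ne0\}$. Define
$$\Phi(y)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)},\qquad\psi(x)=x\Phi(h)-\Phi(hx).$$
Here $\Phi(y)$ is the divergence of a sign with mean $y$ from a fair sign. If the current probability of $A_e\ne0$ is $x$, then $\Gamma_e$ carries information $\alpha\psi(x)$.

Let $O$ be either $X$ or $Y_n$. Let $P_e^O$ and $P_e^{O,\Gamma}$ be the weak edge probabilities given $(B,O)$ and $(B,O,\Gamma)$. Expand $I(R;\Gamma\mid B,O)$ by the chain rule. In each term, replace $\Gamma_e$ by a conditionally independent copy, and then condition on either none or all of $\Gamma$. Since conditioning reduces entropy,
$$\alpha\sum_e\mathrm E\psi(P_e^{O,\Gamma})\le I(R;\Gamma\mid B,O)\le\alpha\sum_e\mathrm E\psi(P_e^O).\tag{15}$$
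The same upper bound without $O$ gives $I(R;\Gamma\mid B)\le\alpha s$.

We next show that $\Gamma$ hardly changes the edge probabilities. Let $J^\Gamma,m^\Gamma$ be the versions of $J,m$ conditional on $\Gamma$. Then $J(t)-\alpha s\le J^\Gamma(t)\le J(t)$. For fixed small $\eta>0$, applying (1) on $[(1+\eta)n,(1+2\eta)n]$ gives
$$m^\Gamma((1+\eta)n)\ge m((1+2\eta)n)-\frac{2\alpha s}{\eta n}=m((1+2\eta)n)-o(s\rho^2).$$
For $O=X$, use (4) conditionally on $\Gamma$, and (5) without $\Gamma$. For $O=Y_n$, use monotonicity of $m^\Gamma$. In both cases, Condition 3.4 shows that revealing $\Gamma$ lowers the mean squared error by $o(s\rho^2)$. Orthogonality and Lemma 3.3 then give
$$\mathrm E\sum_e(P_e^{O,\Gamma}-P_e^O)^2=o(s).$$

Both families of probabilities have expected sum $s$. Also $|\Phi(hx)-\Phi(hy)|\le C|x-y|(x+y)$ on $[0,1]$. Hence (15) becomes
$$I(R;\Gamma\mid B,O)=\alpha\Big\{s\Phi(h)-\sum_e\mathrm E\Phi(hP_e^O)+o(s)\Big\}.$$
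On the other hand,
$$I(R;\Gamma\mid B,O)=I(R;\Gamma\mid B)+I(R;O\mid B,\Gamma)-I(R;O\mid B).$$
By Theorem 1, applied with and without conditioning on $\Gamma$, the values for $O=X$ and $O=Y_n$ differ by at most $C\delta s\mu^2=o(\alpha s)$. Therefore, for every $h\in(0,\frac12]$,
$$\sum_e\mathrm E\Phi(hP_e^X)-\sum_e\mathrm E\Phi(hP_e^{Y_n})=o(s).\tag{16}$$

Define measures $\Lambda^O$ on $[0,1]$, of mass at most one, by
$$\int f\,d\Lambda^O=s^{-1}\sum_e\mathrm E\{(P_e^O)^2f(P_e^O)\}.$$
Take weak limits of both along any subsequence. By (16), the limits give the same integral to $\Phi(hx)/x^2$ for every $h$. Comparing power series in $h$, they have the same even moments, so they coincide.

The Bayes risk based on $(B,O)$ is
$$\sum_e\mathrm E\min\{P_e^O,T(1-P_e^O)\}=s-s\int\frac{\{(1+T)x-T\}_+}{x^2}\,\Lambda^O(dx).$$
The integrand is continuous, since it vanishes near zero. This proves (c).

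*Inequality (7).* Take $\nu=\pi$ and $\varepsilon=\delta^{1/5}$. From any subsequence extract a further one, and numbers $x_1\in(1-\eta,1)$ and $x_2\in(1,1+\eta)$, such that Condition 3.4 holds at sample sizes $\lfloor x_in\rfloor$. Condition 3.2 persists with adjusted constants. Apply (c) at these sample sizes, and use that both Bayes risks are nonincreasing in the sample size. ∎
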